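\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Exact null controllability of retarded systems with a controllable leading pair: minimal time, cost and a sharp regularity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear retarded systems with $n$ states and $m$ inputs in which the matrix of the maximal delay $1$ and the input matrix form a controllable pair. If the other delays are given by an arbitrary finite measure, spectral controllability implies exact null controllability at every time greater than the largest controllability index of the pair. The minimal time is then $\lceil n/m\rceil$ whenever the indices differ by at most one, and for $m=1$ the cost has the exact order $(T-n)^{1/2-n}$ as $T\downarrow n$. If $m<n$ and kernels from $H^s(\R)$ supported in $[-\alpha,0]$, $0<\alpha\le1$, are allowed to act on the derivative, then complete stabilizability is equivalent to exact null controllability for all such systems if and only if $s\ge\alpha$.
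\end{abstract}

\section{Introduction}\label{sec:intro}

A finite-dimensional linear system which passes the Hautus test can be stabilized at any rate and brought to rest in any time. The price of doing this quickly is known too: for $n$ states and one input, the cost in a short time $T$ is of order $T^{1/2-n}$ \cite{Seidman}. For retarded systems the corresponding test still decides complete stabilizability. It is harder to tell whether it gives exact null controllability, and if so, at what time and at what cost.

We study these questions for the system
\begin{equation}\label{eq:sys}
\dot z(t)=A_1z(t-1)+\int_{[0,1)}\dd\nu(r)\,z(t-r)+\int_{-1}^0A_2(\theta)\dot z(t+\theta)\,\dd\theta+Bu(t),\quad t\ge0.
\end{equation}
Here $z(t)\in\R^n$, $u(t)\in\R^m$, $\rank B=m$, the entries of $A_2$ belong to $L^2(-1,0)$, and $\nu$ is a finite real matrix measure on $[0,1)$. The characteristic matrix is
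\[
\Delta(\lambda)=\lambda I-\e^{-\lambda}A_1-\int_{[0,1)}\e^{-\lambda r}\dd\nu(r)-\lambda\int_{-1}^0\e^{\lambda\theta}A_2(\theta)\,\dd\theta,
\]
and the system is called spectrally controllable if
\begin{equation}\label{eq:spec}
\rank\bigl(\Delta(\lambda);\ B\bigr)=n\quad\text{for all }\lambda\in\C.
\end{equation}
Rabah, Sklyar and Barkhayev \cite[Theorem~6]{RSB17} characterized complete stabilizability of neutral type systems; for \eqref{eq:sys} their criterion is exactly \eqref{eq:spec}. They conjectured that complete stabilizability always implies exact null controllability.

For retarded systems with one point delay this implication is due to Jacobs and Langenhop \cite{JL} when $n=2$, and to Colonius \cite{Colonius} for all $n$. Olbrot and Pandolfi \cite{OP} constructed null controls algebraically for a wider retarded class, and neutral systems with point delays were treated in \cite{KP}. For exactly controllable neutral systems the critical time is a controllability index of the neutral term \cite{RS07,RSB16}. That theory applies to retarded systems only when $m=n$.

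The work closest to ours is that of Barkhayev, Rabah and Sklyar \cite{BRS}. They take $m=1$ and $\dd\nu(r)=A_3(-r)\dd r$, with $A_2,A_3\in L^2$ supported in $[-\alpha,0]$, $\alpha<1$. They assume that the leading pair $(A_1,B)$ is controllable:
\begin{equation}\label{eq:kalman}
\rank\bigl(B;\ A_1B;\ \dots;\ A_1^{n-1}B\bigr)=n.
\end{equation}
Their main theorem asserts that \eqref{eq:spec} is then equivalent to exact null controllability at some time, and it specifies neither the time nor the cost. Later Barkhayev \cite{Bar} showed by explicit formulas that for $m=1$, $\nu=0$, $A_2=0$ the admissible times are $T>n$. For $n=1$ he also bounded the norm of the optimal control by $C(T-1)^{-1/2}$.

In this paper we keep the assumption \eqref{eq:kalman}. We denote by $\kappa$ and $\kappa_*$ the largest and the smallest controllability indices of $(A_1,B)$:
\[
\kappa=\min\{k:\rank(B;\dots;A_1^{k-1}B)=n\},\qquad
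\kappa_*=\max\{k:\rank(B;\dots;A_1^{k-1}B)=km\}.
\]
Our first result concerns spectrally controllable systems with $A_2=0$. The number of inputs and the measure $\nu$ are arbitrary, so there may be infinitely many incommensurate point delays, even accumulating at $1$. We prove that the minimal time $T_0$ satisfies
\[
\min\{\kappa_*+1,\kappa\}\le T_0\le\kappa .
\]
Thus $T_0=\lceil n/m\rceil$, whatever $\nu$ is, if $\kappa\le\kappa_*+1$. This includes all single-input pairs and generic multi-input pairs. For $m=1$ the system is exactly null controllable precisely at the times $T>n$, and the cost has the exact order $(T-n)^{1/2-n}$. For $\kappa>\kappa_*+1$ we obtain only the two bounds, and an example shows that $T_0$ may then depend on $\nu$.

Our second result determines how regular $A_2$ has to be. Let $A_2\in H^s(\R)$ be supported in $[-\alpha,0]$, $0<\alpha\le1$. If $s\ge\alpha$, then \eqref{eq:spec} gives exact null controllability at every time $T>\kappa+1$; we do not claim that this time is optimal. If $s<\alpha$, there is a counterexample for every controllable pair with $m<n$. The case $s=0$ shows that the theorem of \cite{BRS}, and with it the conjecture of \cite{RSB17}, fails for arbitrary $A_2\in L^2$. Step~2 of the proof in \cite{BRS} treats the distributed terms as a small perturbation near the eigenvalues, and this needs a further hypothesis such as \eqref{eq:R} below.

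Instead of moment problems we use the classical compactness--uniqueness method; see \cite{DO,Olive} for its abstract forms with the Hautus test. The term with $\nu$ is not a compact perturbation. The main point is that, if the $k$-th derivative of a solution is measured on the $k$-th delay interval, this term splits into a compact part and a part which is small in an equivalent norm. Several other ingredients are also known. Logarithmic contours come from Paley--Wiener theory \cite[Sect.~7.3]{HorBook}, a determinant is used to bound a controllability time in \cite{Fueyo}, and almost common zeros are the classical obstruction to a B\'ezout identity \cite{Hor67}.

Section~\ref{sec:pre} contains the definitions and a necessary condition. Section~\ref{sec:obs} collects the properties of the transposed system. The theorems are stated and proved in Sect.~\ref{sec:res}, which ends with an example.

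\section{Preliminaries}\label{sec:pre}

We write $H^s=W^{s,2}$ and $\hat f(\lambda)=\int\e^{-\lambda t}f(t)\,\dd t$. Functions may take complex values. As the coefficients are real, this affects neither controllability nor its cost. Extend $A_2$ by zero and put
\[
\mu=\nu+A_1\delta_1,\qquad Q(t)=A_2(-t),\qquad D=I\delta_0'-\mu-Q'.
\]
The matrix distribution $D$ is supported in $[0,1]$, and $\hat D=\Delta$.

The state space is $M_2=\C^n\times L^2(-1,0;\C^n)$. For $x_0=(y,z_0)\in M_2$ and $u\in L^2_{\rm loc}[0,\infty)$ there is a unique solution (see \cite{Delfour}). It equals $z_0$ on $(-1,0)$, is continuous on $[0,\infty)$, and satisfies
\begin{equation}\label{eq:int}
z(t)=y+(Q*z)(t)-(Q*z)(0)+\int_0^t(\mu*z+Bu)(\tau)\,\dd\tau,\quad t\ge0.
\end{equation}
The state $(z(t),z(t+\cdot))\in M_2$ is continuous in $t$ and depends boundedly on $(x_0,u)$. For $u=0$ it grows at most exponentially.

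Extend $z$ by zero to $t<-1$ and $u$ by zero to $t<0$. Differentiating \eqref{eq:int}, we get
\begin{equation}\label{eq:conv}
D*z=h+Bu\quad\text{on }\R,
\end{equation}
where $h\in H^{-1}(\R)$ is supported in $[-1,0]$ and depends only on $x_0$. If $z_0=0$, then $h=y\delta_0$. Since $\Delta(\lambda)/\lambda\to I$ uniformly as $\re\lambda\to+\infty$, the distribution $D$ has a convolution inverse supported in $[0,\infty)$. Hence \eqref{eq:conv} determines $z$ among the distributions whose support is bounded below.

\begin{definition}
System \eqref{eq:sys} is exactly null controllable at time $T$ if for every $x_0\in M_2$ there is $u\in L^2(0,T)$ such that $z=0$ on $[T-1,T]$. The infimum of such $T$ is the minimal time $T_0$. The cost $\mathcal C(T)$ is the least constant such that $u$ can always be chosen with $\|u\|_{L^2}\le\mathcal C(T)\|x_0\|$.
\end{definition}

If such a control is continued by zero, then $z=0$ on $[T-1,\infty)$, so the property persists at larger times. It always fails for $T\le1$.

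\begin{definition}
System \eqref{eq:sys} is completely stabilizable if for every $\omega>0$ some feedback
\[
u(t)=F_{-1}\dot z(t-1)+\int_{-1}^0[F_2(\theta)\dot z(t+\theta)+F_3(\theta)z(t+\theta)]\,\dd\theta,\qquad F_2,F_3\in L^2,
\]
gives a closed-loop semigroup of norm $O(\e^{-\omega t})$.
\end{definition}

The following necessary condition is standard.

\begin{lemma}\label{lem:nec}
If \eqref{eq:sys} is exactly null controllable at time $T$, then there is $C$ such that
\[
|p|\le C\e^{T|\re\lambda|}\bigl(|p^\top\Delta(\lambda)|+|p^\top B|\bigr),\qquad\lambda\in\C,\ p\in\C^n.
\]
In particular, \eqref{eq:spec} holds.
\end{lemma}

\begin{proof}
Steer the states $(e_j,0)$, $j=1,\dots,n$, to zero. By \eqref{eq:conv}, $\Delta\hat z_j-B\hat u_j=e_j$, where $z_j,u_j\in L^2$ are supported in $[0,T]$. It remains to multiply by $p^\top$.
\end{proof}

\section{The transposed system and the observability inequality}\label{sec:obs}

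We call a $\C^n$-valued distribution $w$ on $(a,b)$, $b-a>1$, \emph{unobservable} if
\[
D^\top*w=0\ \text{ on }(a+1,b),\qquad B^\top w=0\ \text{ on }(a,b).
\]
For $\ell>1$, consider the $C^\infty$ functions which are unobservable on some open interval containing $[0,\ell]$. Let $N_\ell$ be the space of their restrictions to $(0,\ell)$.

\begin{lemma}\label{lem:uniq}
If \eqref{eq:spec} holds and $\dim N_\ell<\infty$, then every unobservable distribution on an interval of length greater than $\ell$ is zero.
\end{lemma}

\begin{proof}
Differentiation maps $N_\ell$ into itself. If $N_\ell\ne\{0\}$, it therefore contains a function $\e^{\lambda t}p$ with $p\ne0$. Then $\Delta(\lambda)^\top p=0$ and $B^\top p=0$, contrary to \eqref{eq:spec}. So $N_\ell=\{0\}$.

Let $w$ be unobservable on $(a,b)$ and let $[a',a'+\ell]\subset(a,b)$. All sufficiently fine mollifications of $w$ are unobservable near $[a',a'+\ell]$, so they vanish on $(a',a'+\ell)$. The same is then true of $w$, and these intervals cover $(a,b)$.
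\end{proof}

In the rest of this section $A_2=0$. Consider the transposed equation
\begin{equation}\label{eq:adj}
\dot v=\mu^\top*v\quad(t>0),\qquad \bigl(v(0),v|_{(-1,0)}\bigr)=\zeta\in M_2.
\end{equation}
By induction, $v^{(k)}=\mu^\top*v^{(k-1)}$ on $(k-1,\infty)$ for $k\ge1$, and
\begin{equation}\label{eq:reg}
\|v\|_{H^k(k-1,b)}\le C_{k,b}\|\zeta\|,\qquad k\ge0,\ b>k-1.
\end{equation}
We can thus define the functions $v_k\in L^2(0,1;\C^n)$ and an operator $G$ on this space by
\[
v_k(\tau)=v^{(k)}(k-1+\tau),\qquad
(G\phi)(\tau)=A_1^\top\phi(\tau)+\int_{(\tau,1)}\dd\nu^\top(r)\,\phi(\tau+1-r).
\]
Since $(G\phi)(\tau)$ involves only the values of $\phi$ on $[\tau,1)$, the operator $G$ also acts on $L^2(1-\delta,1;\C^n)$ for $0<\delta\le1$.

\begin{lemma}\label{lem:steps}
{\rm(a)} For $k\ge0$ we have $v_k=G^kv_0+S_k\zeta$, where $S_k:M_2\to L^2(0,1;\C^n)$ is compact.

{\rm(b)} Give $L^2(1-\delta,1;\C^n)$ the equivalent norm $\|\e^{\rho\tau}\phi\|_{L^2}$. Then the operator norm of $G-A_1^\top$ tends to zero as $\rho\to+\infty$.
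\end{lemma}

\begin{proof}
Splitting the convolution $\mu^\top*v^{(k-1)}$ at $r=\tau$ gives
\[
v_k(\tau)=(Gv_{k-1})(\tau)+\int_{[0,\tau]}\dd\nu^\top(r)\,v^{(k-1)}(k-1+\tau-r).
\]
The last term is a bounded operator applied to $v^{(k-1)}|_{(k-1,k)}\in L^2$. By \eqref{eq:reg} this restriction depends compactly on $\zeta$, and (a) follows by induction. The norm in (b) is at most $\int_{[0,1)}\e^{-\rho(1-r)}\dd|\nu|(r)$, which tends to zero by dominated convergence.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $\det A_1\ne0$ and $T>1$. System \eqref{eq:sys} is exactly null controllable at time $T$ if and only if, for some $K$, all solutions $w$ of \eqref{eq:adj} satisfy
\begin{equation}\label{eq:obs}
|w(T-1)|+\|w\|_{L^2(T-2,T-1)}\le K\|B^\top w\|_{L^2(-1,T-1)}.
\end{equation}
The best constant $K(T)$ and the cost $\mathcal C(T)$ are comparable, uniformly in $T$.
\end{lemma}

\begin{proof}
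By density it suffices to consider solutions $w\in H^1(-1,T-1)$. Put $\varphi(t)=w(T-1-t)$ and
\[
(Fz_0)(t)=\int_{(t,1]}\dd\mu(r)\,z_0(t-r),\qquad
g(t)=\dot\varphi(t)+\int_{[0,T-t]}\dd\mu^\top(r)\,\varphi(t+r).
\]
By \eqref{eq:adj}, $g=0$ on $(0,T-1)$. Integrating $(\varphi^\top z)'$ over $(0,T)$, we obtain
\[
\varphi(T)^\top z(T)-\int_{T-1}^Tg^\top z\,\dd t
=\varphi(0)^\top y+\int_0^1\varphi^\top Fz_0\,\dd t+\int_0^T\varphi^\top Bu\,\dd t.
\]
The pair $(\varphi(T),g)\in\C^n\times L^2(T-1,T)$ can be prescribed arbitrarily: it determines $w$ on $[-1,0]$ through a Volterra equation, and $w$ is then continued by \eqref{eq:adj}. Hence $u$ steers $x_0$ to zero if and only if the right-hand side vanishes for all $w$.

By the uniform boundedness principle and the Riesz theorem, such $u$ exists for all $x_0$ if and only if $\|(\varphi(0),F^\top\varphi)\|_{M_2}\le C\|B^\top w\|_{L^2(-1,T-1)}$ for all $w$, and the best $C$ is $\mathcal C(T)$. Finally, up to a shift of the argument, $F$ is the operator $G$ built from $\mu$ in place of $\mu^\top$. It is invertible by Lemma~\ref{lem:steps}(b).
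\end{proof}

\section{The main results}\label{sec:res}

\begin{theorem}\label{th:time}
Let $A_2=0$, let $\nu$ be any finite matrix measure on $[0,1)$, and assume \eqref{eq:spec} and \eqref{eq:kalman}.
\begin{itemize}
\item[\rm(i)] System \eqref{eq:sys} is exactly null controllable at every time $T>\kappa$.
\item[\rm(ii)] If $\kappa_*=\kappa$, it is not exactly null controllable at any time $T\le\kappa$. If $\kappa_*<\kappa$, it is not exactly null controllable at any time $T<\kappa_*+1$. In particular, $T_0=\kappa=\lceil n/m\rceil$ whenever $\kappa\le\kappa_*+1$.
\item[\rm(iii)] If $m=1$, it is exactly null controllable at time $T$ if and only if $T>n$. There are $C_1,C_2>0$ such that, for all sufficiently small $T-n>0$,
\[
C_1(T-n)^{1/2-n}\le\mathcal C(T)\le C_2(T-n)^{1/2-n}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1.} By \eqref{eq:kalman}, and by \eqref{eq:spec} at $\lambda=0$, a feedback $u=\tilde u+P_1z(t-1)+P_0z(t)$ makes both $A_1$ and $\Delta(0)$ nonsingular. It preserves \eqref{eq:spec}, $\kappa$, $\kappa_*$ and the set of trajectories. Each of $\|u\|$, $\|\tilde u\|$ is bounded by a constant times the sum of $\|x_0\|$ and the other one. So $1+\mathcal C(T)$ changes only by a factor bounded above and below for $T\le n+1$. We assume from now on that both matrices are nonsingular. Then the solutions of \eqref{eq:adj} have three properties.

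(A) Every solution $w$ is the derivative on $(-1,\infty)$ of another solution. Indeed, for $v(t)=p+\int_0^tw$ the function $\dot v-\mu^\top*v$ is constant on $(0,\infty)$. The vector $p$ contributes $\Delta(0)p$ to this constant, which can therefore be made zero.

(B) A solution which is a polynomial on $(-1,b)$ for some $b>0$ is zero, because its leading coefficient lies in $\ker\Delta(0)^\top$.

(C) If $\zeta\ne0$, the state of $v$ never vanishes. Indeed, suppose that $v=0$ on $(j,\infty)$ for an integer $j\ge0$. The equation on $(j,j+1)$ reads $G[v(j-1+\cdot)]=0$, and $G$ is invertible by Lemma~\ref{lem:steps}(b). So $v=0$ on $(j-1,\infty)$, and by iteration $\zeta=0$.

\emph{Step 2.} The matrix with the block rows $B^\top(A_1^\top)^k$, $0\le k<\kappa$, is injective. By Lemma~\ref{lem:steps}(b) the operator $\phi\mapsto(B^\top G^k\phi)_{k<\kappa}$ is a small perturbation of it in an equivalent norm, and so it is bounded below. Lemma~\ref{lem:steps}(a) now gives
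\begin{equation}\label{eq:apriori}
\|\zeta\|\le C\sum_{k=0}^{\kappa-1}\|B^\top v^{(k)}\|_{L^2(k-1,k)}+\|S\zeta\|,
\end{equation}
where the compact operator $S$ collects multiples of $v(0)$ and of the $S_k\zeta$.

Let $\ell>\kappa$. After a shift, an element of $N_\ell$ is a solution of \eqref{eq:adj} on $(-1,\ell-1)$. It is determined by its initial state, and by \eqref{eq:apriori} this state satisfies $\|\zeta\|\le\|S\zeta\|$. Hence $\dim N_\ell<\infty$.

\emph{Step 3.} Let $T>\kappa$. We claim that
\begin{equation}\label{eq:strong}
\|\zeta\|\le C_T\|B^\top v^{(\kappa-1)}\|_{L^2(-1,T-1)}
\end{equation}
whenever the distribution $B^\top v^{(\kappa-1)}$ belongs to $L^2(-1,T-1)$.

The norm of $B^\top v$ in $H^{\kappa-1}(-1,T-1)$ is bounded in terms of the $L^2$ norm of $B^\top v^{(\kappa-1)}$ and finitely many moments of $B^\top v$. The moments are bounded functionals of $\zeta$. Thus \eqref{eq:apriori} gives \eqref{eq:strong} up to a compact remainder.

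If \eqref{eq:strong} were false, there would be unit vectors $\zeta_i$ for which the norm on its right-hand side tends to zero. By the estimate with the compact remainder, a subsequence converges to a unit vector $\zeta$. For the corresponding solution, $v^{(\kappa-1)}$ is unobservable on $(-1,T-1)$. It vanishes by Lemma~\ref{lem:uniq} with $\kappa<\ell<T$. Then $\zeta=0$ by (B), a contradiction.

By (A), any solution $w$ can be written as $v^{(\kappa-1)}$ for a solution $v$ with some initial state $\zeta$. Using \eqref{eq:reg} with $k=\kappa$ and $k=\kappa-1$, we get
\begin{equation}\label{eq:final}
|w(T-1)|+\|w\|_{L^2(T-2,T-1)}\le C\|\zeta\|,
\end{equation}
with $C$ uniform for bounded $T>\kappa$. Together with \eqref{eq:strong} this is \eqref{eq:obs}, and (i) is proved.

\emph{Step 4.} Put $k=\kappa_*$. The $km$ rows of the matrices $B^\top(A_1^\top)^j$, $j<k$, are independent. Complete them to a basis by the rows of a matrix $J$, which is empty if $km=n$. By Lemma~\ref{lem:steps}(b) the operator $\phi\mapsto((B^\top G^j\phi)_{j<k},J\phi)$ is invertible on $L^2(0,1;\C^n)$. Therefore, by Lemma~\ref{lem:steps}(a),
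\[
\mathcal O\zeta=\Bigl((B^\top v_j)_{0\le j<k},\ \ Jv_0,\ \ \bigl(B^\top v^{(j)}(j+0)\bigr)_{0\le j\le k-2}\Bigr)
\]
is a Fredholm operator from $M_2$ to $L^2(0,1;\C^n)\times\C^{m(k-1)}$ of index $n-m(k-1)>0$.

If the first and the third components of $\mathcal O\zeta$ vanish, then
\begin{equation}\label{eq:silent}
B^\top v=0\quad\text{on }(-1,k-1).
\end{equation}
Indeed, $\eta=B^\top v$ vanishes on $(-1,0)$. Suppose that it vanishes on $(-1,j)$, where $0\le j\le k-2$. Since $\eta\in H^j(j-1,j+1)$, its derivatives of order less than $j$ vanish at $j$. Moreover, $\eta^{(j)}(j+0)=0$ and $\eta^{(j+1)}=0$ on $(j,j+1)$. So $\eta=0$ on $(j,j+1)$.

Suppose that $\kappa_*=\kappa$. As the index is positive, there is a nonzero $\zeta\in\ker\mathcal O$. By \eqref{eq:silent} and (C), its solution violates \eqref{eq:obs} for $1<T\le\kappa$.

Suppose that $\kappa_*<\kappa$, so that $km<n$. Assume that \eqref{eq:obs} holds for $T=k+1-\delta$, where $0<\delta<1$. Let $v$ satisfy \eqref{eq:silent} and put $w=v^{(k-1)}$. The convolutions of $w$ with mollifiers supported in $(-\eps,0)$ are smooth solutions of \eqref{eq:adj}. Since $w\in L^2(k-2,k)$ and $B^\top w=0$ on $(-1,k-1)$, we may apply \eqref{eq:obs} to them and let $\eps\to0$. This gives
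\begin{equation}\label{eq:false}
\|v_{k-1}\|_{L^2(1-\delta,1)}\le K\|B^\top v^{(k-1)}\|_{L^2(k-1,k)}.
\end{equation}

The range of $\mathcal O$ is closed and has finite codimension. It therefore contains vectors $(0,\psi_i,0)$, where $(\psi_i)$ is an orthonormal sequence supported in $[1-\delta,1]$. Their preimages $\zeta_i$ of least norm tend weakly to zero and satisfy \eqref{eq:silent}. Along this sequence the right-hand side of \eqref{eq:false} tends to zero, by \eqref{eq:reg} and the compact embedding $H^1\subset L^2$. On the other hand, $Jv_0=\psi_i$, $v_{k-1}=G^{k-1}v_0+o(1)$, and $G$ is invertible on $L^2(1-\delta,1;\C^n)$. So the left-hand side stays away from zero. This contradiction proves (ii).

\emph{Step 5.} Let $m=1$. Then $\kappa_*=\kappa=n$, and only the bounds on the cost remain. Write $T=n+\eps$ with $0<\eps\le1$. By Lemma~\ref{lem:dual} and Step~1 it suffices to prove them for $K(T)$.

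Take a nonzero $\zeta\in\ker\mathcal O$ and put $\eta=B^\top v$. By \eqref{eq:silent} and \eqref{eq:reg}, $\eta$ vanishes on $(-1,n-1)$ and belongs to $H^{n-1}(n-2,n)$ and to $H^n(n-1,n)$. Hence $|\eta(n-1+\tau)|\le C\tau^{n-1}$ for $0<\tau<1$, and
\[
\|\eta\|_{L^2(-1,T-1)}\le C\eps^{n-1/2}.
\]
By (C) and continuity, the norm of the state of $v$ is bounded below for $t\in[n-1,n]$. Thus $K(T)\ge C^{-1}\eps^{1/2-n}$.

For the upper bound let $w$ be any solution, extended by zero to $t<-1$, and put $\eta=B^\top w$. By \eqref{eq:final}, and by \eqref{eq:strong} at the fixed time $n+1$, the left-hand side of \eqref{eq:obs} is at most $C\|\eta\|_{L^2(-1,n)}$ with $C$ independent of $\eps$. So it is enough to show that
\begin{equation}\label{eq:extend}
\|\eta\|_{L^2(-1,n)}\le C\eps^{1/2-n}\|\eta\|_{L^2(-1,T-1)}.
\end{equation}

Let $d$ be the determinant of $D$ with respect to convolution. The distribution $D^\top*w$ is supported in $[-1,0]$, and the adjugate of $D^\top$ is supported in $[0,n-1]$. Hence $d*\eta$ is supported in $[-1,n-1]$. Write $\eta=\eta_0+\eta_1$, where $\eta_0$ and $\eta_1$ are the parts of $\eta$ on $t<T-1$ and $t>T-1$. Choose a smooth function $\chi$ with
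\[
\chi=0\ \text{ for }t\le n-1+\eps/3,\qquad\chi=1\ \text{ for }t\ge n-1+2\eps/3,\qquad|\chi^{(j)}|\le C_j\eps^{-j}.
\]
Then $\chi\,(d*\eta)=0$ and $\chi\,(d*\eta_1)=d*\eta_1$, so that
\[
d*\eta_1=-\chi\,(d*\eta_0).
\]
For $j\ge1$ we have $\|\chi^{(j)}\|_{L^2}\le C\eps^{1/2-j}$. By the Leibniz rule and the embedding $H^1\subset L^\infty$, multiplication by $\chi$ has norm at most $C\eps^{1/2-n}$ on $H^n(\R)$, and by duality on $H^{-n}(\R)$.

Fix $c$ larger than the growth bound of \eqref{eq:adj} and so large that $|\det\Delta(\lambda)|$ is comparable to $|\lambda|^n$ on the line $\re\lambda=c$. By Plancherel's theorem, $\|\e^{-ct}(d*\eta_i)\|_{H^{-n}}$ is comparable to $\|\e^{-ct}\eta_i\|_{L^2}$ for $i=0,1$. Therefore $\|\e^{-ct}\eta_1\|_{L^2}\le C\eps^{1/2-n}\|\e^{-ct}\eta_0\|_{L^2}$, and \eqref{eq:extend} follows.
\end{proof}

We turn to kernels $A_2\ne0$, for which the smoothing property \eqref{eq:reg} is not available. Put $\Omega=\{\lambda\in\C:|\e^{-\lambda}|\le|\lambda|\}$.

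\begin{theorem}\label{th:rough}
Let $\nu$ be any finite matrix measure on $[0,1)$. Assume \eqref{eq:spec}, \eqref{eq:kalman} and
\begin{equation}\label{eq:R}
\int_{-1}^0\e^{\lambda\theta}A_2(\theta)\,\dd\theta\to0\quad\text{as }|\lambda|\to\infty,\ \lambda\in\Omega.
\end{equation}
Then \eqref{eq:sys} is exactly null controllable at every time $T>\kappa+1$.
\end{theorem}

\begin{proof}
\emph{Step 1.} In $\Omega$ we have $|\hat\nu(\lambda)|\le\int_{[0,1)}|\lambda|^r\dd|\nu|(r)=o(|\lambda|)$. Together with \eqref{eq:R} this gives
\begin{equation}\label{eq:small}
\Delta(\lambda)=\lambda I-\e^{-\lambda}A_1+o(|\lambda|),\qquad|\lambda|\to\infty,\ \lambda\in\Omega.
\end{equation}
Put $\br\xi=(1+\xi^2)^{1/2}$, and let $\Gamma$ be the curve $\gamma(\xi)=c-\log\br\xi+i\xi$, $\xi\in\R$. For large $c$ we have $|\e^{-\lambda}|\le2\e^{-c}|\lambda|$ on $\Gamma$ and to its right, and the minimum of $|\lambda|$ over this region tends to infinity with $c$. We fix $c$, larger than the growth bound of \eqref{eq:sys}, such that $\|\Delta(\lambda)^{-1}\|\le2/|\lambda|$ in this region. On $\Gamma$ both $|\lambda|$ and $|\e^{-\lambda}|$ are comparable to $\br\xi$.

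For a compactly supported distribution $f$ and $s\in\R$ define
\[
\|f\|_s^2=\int_\R|\hat f(\gamma(\xi))|^2\br\xi^{2s}\,\dd\xi.
\]
Let $\chi\in C_c^\infty(\R)$ be supported in $[a,b]$. For every $N$,
\[
|\hat\chi(\lambda)|\le C_N\br{\im\lambda}^{-N}\max_{a\le t\le b}\e^{-t\re\lambda}.
\]
Between $\Gamma$ and any vertical line, $\hat f$ is polynomially bounded. So, by Cauchy's theorem, the formula
\[
\widehat{\chi f}(\lambda)=\frac1{2\pi i}\int\hat\chi(\lambda-\lambda')\hat f(\lambda')\,\dd\lambda'
\]
holds with integration along $\Gamma$ as well as along a vertical line.

Write $\xi=\im\lambda$ and $\xi'=\im\lambda'$, and recall that $\br\xi\le2\br{\xi'}\br{\xi-\xi'}$. For $(\lambda,\lambda')$ in $\Gamma\times\Gamma$, $i\R\times\Gamma$ and $\Gamma\times i\R$, the kernel $\hat\chi(\lambda-\lambda')$ is at most $C_N\br{\xi-\xi'}^{-N}$ times $1$, $\br{\xi'}^{-a}$ and $\br\xi^b$, respectively. Young's inequality gives
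\begin{equation}\label{eq:cut}
\|\chi f\|_s\le C\|f\|_s,\qquad\|\chi f\|_{H^{s+a}}\le C\|f\|_s,\qquad\|\chi f\|_s\le C\|f\|_{H^{s+b}}.
\end{equation}
Let $X_s[a,b]$ be the space of distributions supported in $[a,b]$ with $\|f\|_s<\infty$. By \eqref{eq:cut} it is continuously embedded in some $H^{-N}(\R)$, and by Fatou's lemma it is a Hilbert space.

\emph{Step 2.} Let $b-a=\kappa+\delta$ with $\delta>0$. We show that the bounded operator
\[
\mathcal T:X_{s+1}[a,b-1]^n\times X_s[a,b]^m\to X_s[a,b]^n,\qquad\mathcal T(z,u)=D*z-Bu,
\]
has closed range of finite codimension.

Put $\mathcal T_0(z,u)=\dot z-A_1z(\cdot-1)-Bu$. If $z_i\to0$ weakly in $X_{s+1}[a,b-1]^n$, then $\hat z_i\to0$ pointwise and boundedly on bounded arcs of $\Gamma$. With \eqref{eq:small} this shows that $\mathcal T-\mathcal T_0$ is compact. So it suffices to prove that the range of $\mathcal T_0$ has finite codimension.

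For $0\le j<\kappa$ consider the matrix recursion
\[
Z_{j,i}=A_1Z_{j,i-1}+BU_{j,i}+\delta_{ij}I\quad(0\le i<\kappa),\qquad Z_{j,-1}=0.
\]
By the definition of $\kappa$, the matrices $U_{j,i}$ can be chosen so that $Z_{j,\kappa-1}=0$. The polynomials $Z_j(\omega)=\sum_{i\le\kappa-2}Z_{j,i}\omega^i$ and $U_j(\omega)=\sum_{i\le\kappa-1}U_{j,i}\omega^i$ then satisfy
\[
(I-\omega A_1)Z_j(\omega)-BU_j(\omega)=\omega^jI.
\]

Choose $\chi_0,\dots,\chi_{\kappa-1}\in C_c^\infty(\R)$ whose sum is $1$ near $[a,b]$ and such that $\supp\chi_j\cap[a,b]\subset[a+j,a+j+1+\delta]$. Consider those $f\in X_s[a,b]^n$ for which every $\widehat{\chi_jf}$ has a zero of order at least $\kappa$ at the origin. They form a subspace of finite codimension. For such $f$ put $\omega=\e^{-\lambda}/\lambda$ and
\[
\hat z=\lambda^{-1}\sum_jZ_j(\omega)\,\omega^{-j}\,\widehat{\chi_jf},\qquad
\hat u=\sum_jU_j(\omega)\,\omega^{-j}\,\widehat{\chi_jf}.
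\]
The terms containing $\omega^{i-j}$ correspond to derivatives or compactly supported primitives of $\chi_jf$, shifted by $i-j$. These are supported in $[a+i,a+i+1+\delta]$. Hence $z$ is supported in $[a,b-1]$ and $u$ in $[a,b]$. Since $\omega^{\pm1}$ is bounded on $\Gamma$, the norms $\|z\|_{s+1}$ and $\|u\|_s$ are finite. Finally, $\mathcal T_0(z,u)=f$.

\emph{Step 3.} Let $\ell>\kappa$ and take $[a,b]=[-\ell,0]$. If $w$ is smooth and unobservable near $[0,\ell]$, the continuous functional $f\mapsto(w^\top*f)(0)$ annihilates the range of $\mathcal T$. This functional determines $w$ on $(0,\ell)$. By Step~2, $\dim N_\ell<\infty$.

Now let $[a,b]$ be any interval with $b-a>\kappa$. A continuous functional which annihilates the range of $\mathcal T$ acts on $C_c^\infty(a,b)^n$ as $f\mapsto(w^\top*f)(0)$, where $w$ is an unobservable distribution on $(-b,-a)$. By Lemma~\ref{lem:uniq}, $w=0$. So the range, being closed, contains $C_c^\infty(a,b)^n$.

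It follows that the range contains every $f\in X_s[a,b]^n$ with $\supp f\subset(a,b)$. Indeed, the transforms of nonnegative mollifiers supported in $(-\eps,0)$ are uniformly bounded on $\Gamma$ and tend to $1$ as $\eps\to0$. Thus the mollifications of $f$ converge to $f$ in the norm $\|\cdot\|_s$.

\emph{Step 4.} Fix $x_0\in M_2$ and $\eps>0$. Let $z^0$ be the solution with $u=0$, so that $D*z^0=h$. The third estimate in \eqref{eq:cut} gives $\|h\|_{-1-\eps}<\infty$. The function $\hat z^0=\Delta^{-1}\hat h$ is holomorphic and polynomially bounded between $\Gamma$ and the line $\re\lambda=c$. The proof of the first estimate in \eqref{eq:cut} therefore applies to $z^0$, and $\|\chi z^0\|_{-\eps}<\infty$ for every $\chi\in C_c^\infty(\R)$.

Take $\chi=1$ on $[-2,1+4\eps]$ and $\chi=0$ on $[1+5\eps,\infty)$. Then
\[
f=h-D*(\chi z^0)=D*\bigl((1-\chi)z^0\bigr)
\]
is supported in $[1+4\eps,2+5\eps]$, and $\|f\|_{-1-\eps}<\infty$. Apply Step~3 with $s=-1-\eps$, $a=1+2\eps$ and $b=\kappa+1+6\eps$. We obtain $(z^1,u)$ with $\mathcal T(z^1,u)=f$. The second estimate in \eqref{eq:cut}, used with a cut-off function supported in $[1+\eps,\infty)$, shows that $u\in L^2$.

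Since $D*(\chi z^0+z^1)=h+Bu$, the solution with the data $(x_0,u)$ is $\chi z^0+z^1$. It vanishes for $t>b-1$. So $u$ steers $x_0$ to zero at time $\kappa+1+6\eps$.
\end{proof}

\begin{theorem}\label{th:sharp}
Let $0<\alpha\le1$ and $s\ge0$. Let $\mathcal K_{s,\alpha}$ be the class of real matrix kernels $A_2\in H^s(\R)$ supported in $[-\alpha,0]$.
\begin{itemize}
\item[\rm(i)] If $s\ge\alpha$, every $A_2\in\mathcal K_{s,\alpha}$ satisfies \eqref{eq:R}.
\item[\rm(ii)] If $s<\alpha$, $m<n$ and \eqref{eq:kalman} holds, there is $A_2\in\mathcal K_{s,\alpha}$ for which \eqref{eq:sys} with $\nu=0$ is spectrally controllable but is not exactly null controllable at any time.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1.} Let $s\ge\alpha$. The function $(1-\lambda)^\alpha\e^{\alpha\lambda}\hat Q(\lambda)$ is the Laplace transform of $(1-\partial_t)^\alpha Q(\cdot+\alpha)$, which lies in $L^2$ and is supported in $(-\infty,0]$. By the Cauchy--Schwarz inequality it is at most $C|\re\lambda|^{-1/2}$ in norm for $\re\lambda<0$. If moreover $\lambda\in\Omega$, then $|\e^{-\lambda}|\le|\lambda|\le|1-\lambda|$, so that $|\hat Q(\lambda)|\le C|\re\lambda|^{-1/2}$. In every half-plane $\re\lambda\ge-M$ the function $\hat Q$ tends to zero at infinity, by the Riemann--Lebesgue lemma. These two facts give \eqref{eq:R}.

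\emph{Step 2.} Let $s<\alpha$. Apply a feedback $u=\tilde u+Pz(t-1)$ and changes of coordinates which bring $(A_1,B)$ to the Brunovsk\'y form \cite{Brun}. They preserve the class $\mathcal K_{s,\alpha}$ and both controllability properties. The system with $A_2=0$ then consists of $m$ chains of equations $\dot z_i(t)=z_{i+1}(t-1)$, and in each chain the derivative of the last variable is a control.

As $m<n$, we may assume that the first equation is $\dot z_1(t)=z_2(t-1)$. We replace it by
\[
\dot z_1(t)=z_2(t-1)+\int_0^\alpha q(r)\bigl[\dot z_1(t-r)+\dot z_2(t-r)\bigr]\dd r,
\]
where $q$ belongs to $Y$, the closure of $C_c^\infty((0,\alpha);\R)$ in $H^s(\R)$. Then $e_1^\top B=0$ and
\[
e_1^\top\Delta(\lambda)=\bigl(\lambda-\lambda\hat q(\lambda),\ -\e^{-\lambda}-\lambda\hat q(\lambda),\ 0,\dots,0\bigr).
\]
If $p^\top B=0$ and $p^\top\Delta(\lambda)=0$, then going backwards along each chain we find that $p$ is a multiple of $e_1$. So \eqref{eq:spec} holds exactly when the displayed row never vanishes.

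The row can vanish only at the roots $\lambda_1,\lambda_2,\dots$ of $\lambda+\e^{-\lambda}=0$. There are infinitely many of them. They satisfy $\e^{-\re\lambda_j}=|\lambda_j|\to\infty$, and hence $|\im\lambda_j|\to\infty$. At these points
\begin{equation}\label{eq:row}
|e_1^\top\Delta(\lambda_j)|=\sqrt2\,|\lambda_j|\,|1-\hat q(\lambda_j)|.
\end{equation}

\emph{Step 3.} Consider the open subsets of $Y$
\[
V_j=\{q:\hat q(\lambda_j)\ne1\},\qquad
W_N=\{q:|1-\hat q(\lambda_j)|<\e^{-|\lambda_j|}\text{ for some }j\ge N\}.
\]
Each $V_j$ is dense, since its complement is empty or is a proper closed affine subspace.

To see that $W_N$ is dense, take $q_0\in C_c^\infty((0,\alpha);\R)$ and note that $\hat q_0(\lambda_j)\to0$. Fix $\beta\in(s,\alpha)$ and a real $\phi\in C_c^\infty(\beta,\alpha)$ with integral $1$. For $q_j(t)=2\phi(t)\re(c_j\e^{\lambda_jt})$ we have
\[
\hat q_j(\lambda_j)=c_j+\overline{c_j}\,\hat\phi(2i\im\lambda_j),\qquad\hat\phi(2i\im\lambda_j)\to0.
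\]
For large $j$ we can therefore choose a bounded sequence $c_j$ with $\hat q_0(\lambda_j)+\hat q_j(\lambda_j)=1$, so that $q_0+q_j\in W_N$. Moreover, $\|q_j\|_{L^2}\le C|\lambda_j|^{-\beta}$ and $\|q_j\|_{H^1}\le C|\lambda_j|^{1-\beta}$. By interpolation, $\|q_j\|_{H^s}\le C|\lambda_j|^{s-\beta}\to0$.

By Baire's theorem some $q$ belongs to all the sets $V_j$ and $W_N$. By \eqref{eq:row} the corresponding system is spectrally controllable, while for every $T$
\[
\liminf_{j\to\infty}\e^{T|\re\lambda_j|}\,|e_1^\top\Delta(\lambda_j)|\le\lim_{j\to\infty}\sqrt2\,|\lambda_j|^{T+1}\e^{-|\lambda_j|}=0.
\]
Lemma~\ref{lem:nec} with $p=e_1$ excludes exact null controllability.
\end{proof}

Recall that complete stabilizability of \eqref{eq:sys} is equivalent to \eqref{eq:spec} \cite[Theorem~6]{RSB17}. Lemma~\ref{lem:nec} and Theorems~\ref{th:rough} and~\ref{th:sharp} thus give the following.

\begin{corollary}
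Let the pair $(A_1,B)$ be controllable. Under condition \eqref{eq:R}, system \eqref{eq:sys} is completely stabilizable if and only if it is exactly null controllable at some time. If $m<n$, this equivalence holds for all $\nu$ and all $A_2\in\mathcal K_{s,\alpha}$ if and only if $s\ge\alpha$.
\end{corollary}

\begin{remark}
Theorem~\ref{th:time} remains valid if $A_2$ has bounded variation and $A_2(-1+0)=0$.
\end{remark}

Indeed, $Q'$ is then a finite measure on $[0,1)$ and can be included in $\nu$. In particular, the minimal time and the order of the cost are determined for all spectrally controllable systems of \cite[Sect.~4]{BRS} whose kernel $A_2$ has bounded variation, and no restriction on the support of $A_3$ is needed.

\begin{remark}
If $\kappa>\kappa_*+1$, the minimal time may depend on $\nu$.
\end{remark}

For $0\le\sigma<1$ consider the system
\[
\dot z_1(t)=z_2(t-1)+z_4(t-\sigma),\quad\dot z_2(t)=z_3(t-1),\quad\dot z_3=u_1,\quad\dot z_4=u_2,
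\]
for which $\kappa=3$ and $\kappa_*=1$. If $z=0$ on $[T-1,\infty)$, the first equation gives $z_2=0$ on $(T-2+\sigma,\infty)$. Since $z_2(1)$ is determined by the initial state and need not vanish, exact null controllability requires $T>3-\sigma$.

Conversely, let $T=3-\sigma+\eps$. Choose $z_3\in H^1(0,\infty)$, with the given value at $0$ and vanishing for $t\ge\eps$, such that $z_2(1+\eps)=0$. Put $z_4(t)=-z_2(t+\sigma-1)$ for $t\ge T-1-\sigma$. On $[0,T-1-\sigma]$ join the two prescribed end values of $z_4$ by a smooth function whose integral makes $z_1(T-1)=0$. Then $z=0$ on $[T-1,\infty)$. Thus $T_0=3-\sigma$, and for this pair $(A_1,B)$ the minimal time takes every value in $(\kappa_*+1,\kappa]$.

\end{document}
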